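\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\B{\mathcal B}
\def\D{\mathcal D}
\def\K{\mathcal K}
\def\N{\mathcal N}
\def\PP{\mathcal P}
\def\U{\mathcal U}
\def\eps{\epsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Sign changes and stability in limited angle tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limited angle Radon transform has no stability estimate in Sobolev norms. We prove that a bound $n$ on the number of sign changes along the rays restores such an estimate for every aperture, and gives H\"older stability in $L^1$. Neither smoothness nor finite dimensionality is assumed. The exponent $1/(n+1)$ and the dependence on the aperture are optimal. For data sets defined by a deformation invariant condition on the rays, such a bound on differences is also necessary, and we determine the best possible reconstruction error up to constants. We extend the estimates to other incomplete data problems and obtain an exact inversion by a shallow convolutional network.
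\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a real function supported in the unit disk $\B\subset\R^2$. Put $v=(\cos\theta,\sin\theta)$ and $v^\perp=(-\sin\theta,\cos\theta)$. The \emph{profile} of $f$ on the line $\ell=(p,\theta)$ and the Radon transform of $f$ are
\[
f_\ell(t)=f(pv+tv^\perp),\qquad Rf(\ell)=\int_\R f_\ell(t)\,dt .
\]
In limited angle tomography only the lines with $|\theta|\le\delta$ are measured, where $0<\delta<\pi/2$. We use the data norm
\[
\|G\|_\delta^2=\frac1{2\delta}\int_{-\delta}^{\delta}\int_\R|G(p,\theta)|^2\,dp\,d\theta .
\]
The data determine $f$, but they control no Sobolev norm of $f$ \cite[Section VI.2]{Nat}. Edges that are not tangent to a measured line are microlocally invisible \cite{Qui}. Bounds on finitely many derivatives lead to logarithmic estimates for restricted data \cite{AnBo,CDR}, and the logarithm cannot be avoided \cite{KRS}. Positivity does not remove it either \cite{Cho}.

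Neural networks nevertheless recover much of the invisible part of an image \cite{BKL,BGR}. Wang and Zhong \cite{WZ} proposed to explain this by a property of the data set. Under a bound on the ratio of two Sobolev norms, they proved an estimate for $\hat f$ in a cone slightly wider than the visible one. This leaves the question of which data sets allow stable recovery of the whole image, and how stable the recovery is. General theorems give H\"older stability on compact parts of finite dimensional families \cite{AAS,Car}. They do not apply to shapes with arbitrary boundaries, and compactness in a parameter manifold keeps ellipses from becoming arbitrarily thin. Geometric tomography provides estimates for a single convex body, see \cite{DLPV}.

We show that the relevant quantity is the number of times the difference of two images changes sign along a ray. If $f$ changes sign at most $n$ times on the measured lines, then
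\begin{equation}\label{eq-intro}
\|f\|_{H^{-n-1}}\le C^{n+1}\delta^{-n}\|Rf\|_\delta,\qquad
\|f\|_{L^1}^{n+1}\le C^{n+1}\delta^{-n}\|f\|_{L^\infty}^n\|Rf\|_\delta
\end{equation}
with an absolute constant $C$, see Theorem \ref{thm-main}. Both estimates cover all frequencies. The edges may be rough, may cross and may come arbitrarily close to each other. The second estimate is sharp in $n$ and $\delta$ simultaneously. For every data set defined by a deformation invariant condition on the profiles, Theorem \ref{thm-opt} shows that the best method, learned or not, has worst case error comparable to
\[
\min\{1,(\eps\delta^{-n})^{1/(n+1)}\}
\]
at noise level $\eps$. Here $n$ is the largest number of sign changes of a difference of two profiles. If $n=\infty$, no method has a H\"older rate. Section \ref{sec-geo} treats other sets of lines in any dimension. Section \ref{sec-learn} applies the results to concrete data sets and to convolutional networks.

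The proof of \eqref{eq-intro} has two classical sources. Moments along rays were used by Strichartz \cite{Str} to prove uniqueness, and by Andersson and Boman \cite{AnBo} to prove logarithmic stability. The latter work is the closest to ours. It bounds signed averages of the moments over pencils of lines. We need the moments in $L^2$ over individual lines, because the sign changes move arbitrarily from line to line. Testing a function against a polynomial that vanishes at its sign changes goes back to Chebyshev and Markov \cite{KrNu}. Exponents given by the size of a cluster are familiar from one dimensional super-resolution \cite{BGY}.

\section{The sign changes along a ray}\label{sec-sign}

Throughout the paper, images and profiles are real valued, and functions on $\B$ or on an interval are extended by zero. We write $\hat g(\eta)=\int e^{-it\eta}g(t)\,dt$. Outside Section \ref{sec-geo}, $C$ denotes an absolute constant that may change from line to line.

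For $g\in L^1(\R)$, let $Z(g)$ be the supremum of the integers $r$ for which there are Lebesgue points $s_0<\dots<s_r$ where the values of $g$ are nonzero and alternate in sign. We set $Z(0)=0$. If $g\neq0$ and $Z(g)=r<\infty$, the Lebesgue points with nonzero value fall into $r+1$ consecutive blocks of alternating sign. Choosing $t_1,\dots,t_r$ between the blocks, we find that
\begin{equation}\label{eq-sign}
g(t)(t-t_1)\cdots(t-t_r)\quad\text{is a.e.\ nonnegative or a.e.\ nonpositive.}
\end{equation}
Conversely, \eqref{eq-sign} implies $Z(g)\le r$. In particular, $\{Z\le n\}$ is closed in $L^1(-2,2)$, and $Z$ is invariant under increasing bi-Lipschitz changes of variable.

Given an integer $n\ge0$ and $0\le b\le1$, define
\[
\omega(t)=\Big(\frac{\sin bt}{bt}\Big)^{n+1},\qquad
\mu_k(g)=\int g(t)\,\omega(t)\,t^k\,dt,\qquad \mu=(\mu_0,\dots,\mu_n).
\]
For $b=0$ we take $\omega=1$, which gives the ordinary moments.

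\begin{lemma}\label{lem-1d}
Let $g\in L^1(-2,2)$ and $Z(g)\le n$. Then
\begin{equation}\label{eq-a}
\Big|\int g\phi\,dt\Big|\le C^{n+1}|\mu(g)|\max_{k\le n}\frac{\|\phi^{(k)}\|_{L^\infty(-2,2)}}{k!}
\end{equation}
for every complex valued $\phi\in C^n[-2,2]$. If $g$ is bounded, then also
\begin{equation}\label{eq-b}
\|g\|_{L^1}^{n+1}\le C^{n+1}\|g\|_{L^\infty}^n|\mu(g)| .
\end{equation}
\end{lemma}

\begin{proof}
Assume $g\ne0$. Let $r=Z(g)$, take $t_j\in[-2,2]$ as in \eqref{eq-sign}, and put $q_k(t)=\prod_{j\le k}(t-t_j)$, with $q_0=1$. The absolute values of the coefficients of $q_k$ sum to at most $3^k$. Since $\omega>0$ on $[-2,2]$,
\begin{equation}\label{eq-q}
\Big|\int g\omega q_k\Big|\le3^k|\mu(g)|\quad(k\le r),\qquad
\int|g\omega q_r|\le3^r|\mu(g)| .
\end{equation}
Newton's interpolation formula for $\Phi=\phi/\omega$ reads
\[
\Phi(t)=\sum_{k<r}\Phi[t_1,\dots,t_{k+1}]\,q_k(t)+\Phi[t_1,\dots,t_r,t]\,q_r(t),
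\]
and a divided difference of order $k$ is bounded by $\|\Phi^{(k)}\|_{L^\infty}/k!$. The function $1/\omega$ is holomorphic and bounded by $C^{n+1}$ on $|z|\le3$. By Cauchy's estimates and the Leibniz rule, all these divided differences are bounded by $C^{n+1}$ times the maximum in \eqref{eq-a}. Multiplying by $g\omega$ and using \eqref{eq-q} proves \eqref{eq-a}.

For \eqref{eq-b}, normalize $\|g\|_{L^\infty}=1$ and put $\beta=\|g\|_{L^1}/8\le1/2$. P\'olya's theorem \cite{AiZi} says that a monic polynomial of degree $r$ has modulus less than $\beta^r$ on a subset of $\R$ of measure at most $4\beta$. Hence $\int|gq_r|\ge\beta^r(8\beta-4\beta)\ge4\beta^{n+1}$. We conclude by \eqref{eq-q} and $\omega\ge C^{-n-1}$.
\end{proof}

\section{The stability estimate}\label{sec-stab}

Let $\K_\delta=\{\sigma v:\sigma\in\R,\ |\theta|\le\delta\}$ be the visible double cone. The Fourier slice theorem gives
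\begin{equation}\label{eq-slice}
\int_{\K_\delta}|\hat f(\xi)|^2\frac{d\xi}{|\xi|}=4\pi\delta\,\|Rf\|_\delta^2 .
\end{equation}
The low frequencies along the rays of one direction fill a strip in Fourier space. Only a bounded part of this strip leaves $\K_\delta$. We recover that part from the compact support, using the following form of the uncertainty principle.

\begin{lemma}\label{lem-unc}
For every integer $\lambda\ge1$ there is a real even function $\kappa$, vanishing on $(-\lambda,\lambda)$ and bounded by $C^\lambda$, such that $\kappa(D)F=F$ on $(-1,1)$ for all $F\in L^2(-1,1)$. In particular,
\begin{equation}\label{eq-unc}
\|F\|_{L^2}\le C^\lambda\|\hat F\|_{L^2(|\sigma|\ge\lambda)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $I=[1,2\pi-1]$ and let $T$ be a trigonometric polynomial of degree at most $2\lambda$. Tur\'an's inequality \cite{Naz} gives $\|T\|_{L^\infty}\le C^\lambda\|T\|_{L^\infty(I)}$. By Bernstein's inequality $\|T'\|_{L^\infty}\le2\lambda\|T\|_{L^\infty}$, we have $|T|\ge\frac12\|T\|_{L^\infty(I)}$ on a subinterval of $I$ of length $C^{-\lambda}$. Thus $\|T\|_{L^\infty}\le C^\lambda\|T\|_{L^1(I)}$.

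The Hahn--Banach theorem now gives a $2\pi$-periodic function $A$, vanishing on $(-1,1)$ and bounded by $C^\lambda$, with $\int_0^{2\pi}AT=\int_0^{2\pi}T$ for all such $T$. Passing to the even part of its real part, we may take $A$ real and even. Its Fourier coefficients satisfy $a_0=1$ and $a_j=0$ for $0<|j|\le2\lambda$. For $\kappa(\sigma)=A(\sigma/\lambda)$ we have $\kappa(D)F=\sum_ja_jF(\cdot+j/\lambda)$, which equals $F$ on $(-1,1)$.
\end{proof}

The next estimate is linear and makes no assumption on sign changes.

\begin{lemma}\label{lem-mom}
Define $\mu$ with $b=\delta/2$. For all $n\ge0$ and $f\in L^2(\B)$,
\[
\|\mu(f_\ell)\|_{\delta/2}\le C^{n+1}\delta^{-n}\|Rf\|_\delta .
\]
\end{lemma}

\begin{proof}
Put $\lambda=n+1$, and for $k\le n$ let
\[
T_k(t)=\omega(t)t^k=b^{-k}(\sin bt)^k\Big(\frac{\sin bt}{bt}\Big)^{n+1-k}.
\]
Both $\sin bt$ and $(\sin bt)/bt$ are Fourier transforms of measures on $[-b,b]$ of total variation one. The latter occurs at least once and has Fourier transform $(\pi/b)1_{[-b,b]}$. Therefore
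\begin{equation}\label{eq-T}
\supp\hat T_k\subset[-\lambda b,\lambda b],\qquad|\hat T_k|\le\pi b^{-k-1}.
\end{equation}
By Plancherel's theorem and the Cauchy--Schwarz inequality,
\[
|\mu(f_\ell)|^2\le\lambda^2b^{-2n-1}\int_{-\lambda b}^{\lambda b}|\widehat{f_\ell}(\eta)|^2\,d\eta .
\]
For fixed $\theta$ and $\eta$, the function $p\mapsto\widehat{f_\ell}(\eta)$ belongs to $L^2(-1,1)$ and has Fourier transform $\hat f(\sigma v+\eta v^\perp)$. So \eqref{eq-unc} gives
\begin{equation}\label{eq-strip}
\int|\mu(f_\ell)|^2dp\le C^\lambda b^{-2n-1}\int_{\Sigma_\theta}|\hat f|^2d\xi,
\end{equation}
where $\Sigma_\theta=\{\xi:|\xi\cdot v|\ge\lambda,\ |\xi\cdot v^\perp|\le\lambda b\}$.

A vector in $\Sigma_\theta$ makes an angle at most $b$ with $v$ or $-v$. Hence $\Sigma_\theta\subset\K_\delta$ for $|\theta|\le b$. For fixed $\xi$, the set of $\theta\in[-b,b]$ with $\xi\in\Sigma_\theta$ is empty if $|\xi|<\lambda$. Otherwise its measure is at most $2\arcsin(\lambda b/|\xi|)\le\pi\lambda b/|\xi|$. Averaging \eqref{eq-strip} over $|\theta|\le b$, we obtain
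\[
\|\mu(f_\ell)\|_{\delta/2}^2\le C^\lambda b^{-2n-1}\int_{\K_\delta}|\hat f(\xi)|^2\frac{d\xi}{|\xi|},
\]
and \eqref{eq-slice} completes the proof.
\end{proof}

\begin{theorem}\label{thm-main}
Let $0<\delta<\pi/2$ and $f\in L^2(\B)$. Suppose that $Z(f_\ell)\le n$ for almost every measured line $\ell$. Then for every $s>n+\frac12$,
\begin{equation}\label{eq-sob}
\|f\|_{H^{-s}(\R^2)}\le C_{s-n}\,C^{n+1}\delta^{-n}\|Rf\|_\delta,
\end{equation}
where $C_{s-n}$ depends only on $s-n$. If $f$ is bounded, then
\begin{equation}\label{eq-hol}
\|f\|_{L^1}^{n+1}\le C^{n+1}\delta^{-n}\|f\|_{L^\infty}^n\|Rf\|_\delta .
\end{equation}
\end{theorem}

\begin{proof}
Take $b=\delta/2$ and write $\langle\eta\rangle=(1+\eta^2)^{1/2}$. By \eqref{eq-a} with $\phi=e^{-it\eta}$,
\[
|\widehat{f_\ell}(\eta)|\le C^{n+1}\langle\eta\rangle^n|\mu(f_\ell)| .
\]
Since $|\xi|\ge|\xi\cdot v^\perp|$, Plancherel's theorem in $p$ gives, for almost every measured $\theta$,
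\[
\|f\|_{H^{-s}}^2\le C\iint\langle\eta\rangle^{-2s}|\widehat{f_\ell}(\eta)|^2d\eta\,dp
\le C^{n+1}\int\langle\eta\rangle^{2n-2s}d\eta\int|\mu(f_\ell)|^2dp .
\]
Similarly, H\"older's inequality and \eqref{eq-b} give
\[
\|f\|_{L^1}^{2n+2}\le2^{2n+1}\int_{-1}^1\|f_\ell\|_{L^1}^{2n+2}dp
\le C^{n+1}\|f\|_{L^\infty}^{2n}\int|\mu(f_\ell)|^2dp .
\]
Average both inequalities over $|\theta|\le\delta/2$ and apply Lemma \ref{lem-mom}.
\end{proof}

The argument also yields an inequality with no hypothesis on sign changes. Let $|f|\le1$. Apply \eqref{eq-b} and Lemma \ref{lem-mom} on the set of lines where $Z(f_\ell)=n$, multiply by $(c\delta)^n$ with a small absolute $c>0$, and sum over $n$. This gives
\[
\Big\|\big(c\delta\|f_\ell\|_{L^1}\big)^{Z(f_\ell)}\,\|f_\ell\|_{L^1}\Big\|_{\delta/2}\le C\|Rf\|_\delta,
\]
where lines with $Z(f_\ell)=\infty$ contribute zero. Thus a reconstruction error that is nearly consistent with the data must oscillate on most of these rays on which it has appreciable mass.

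\section{The optimal reconstruction error}\label{sec-opt}

Our lower bounds come from thin layered lenses. Put $\rho(x_1)=\frac14-x_1^2$. For $0<h\le1$, the lens $\Omega_h=\{|x_2|<h\rho(x_1)\}$ is a convex subset of $\B$. For $g\in L^\infty(-1,1)$ define
\[
E_hg(x)=g\Big(\frac{x_2}{h\rho(x_1)}\Big)\ \text{ in }\Omega_h,\qquad E_hg=0\ \text{ elsewhere}.
\]
Then $\|E_hg\|_{L^1}=\frac h6\|g\|_{L^1}$.

\begin{lemma}\label{lem-lens}
Let $h\tan\delta\le1/16$. On each measured line, the profile of $E_hg$ is zero or has the form $g\circ\psi$ with $\psi:\R\to\R$ increasing and bi-Lipschitz. If $g$ is orthogonal to the polynomials of degree less than $r$, then
\[
\|RE_hg\|_\delta\le\frac{Ch}{\cos\delta}\,(8h\tan\delta)^r\|g\|_{L^\infty}.
\]
\end{lemma}

\begin{proof}
Write a measured line meeting $\Omega_h$ as $x_1=x_0+\tau x_2$. Then $|\tau|\le\tan\delta$ and $|x_0|\le1$. For complex $|\zeta|\le1/8$, the map $u\mapsto\zeta\rho(x_0+u)$ sends the closed unit disk of $\mathbb C$ into itself and has Lipschitz constant at most $1/2$. Its fixed point $u(\zeta)$ is holomorphic, is real for real $\zeta$, and satisfies
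\[
u'=\frac{\rho(x_0+u)}{1-\zeta\rho'(x_0+u)},\qquad|u'|\le9 .
\]
A point of the line in $\Omega_h$ with $x_2=hw\rho(x_1)$ has $x_1=x_0+u(\tau hw)$. So $\rho(x_0+u(\zeta))$ is positive for some real $\zeta$. It never vanishes, since a zero would force $u(\zeta)=0$, then $\rho(x_0)=0$, and then $u\equiv0$. Hence it is positive for all real $\zeta$.

It follows that the chord is parametrized by $w\in(-1,1)$, with $dx_2/dw=hu'(\tau hw)$ continuous and positive on $[-1,1]$. This proves the first claim and gives
\[
RE_hg(\ell)=\frac h{\cos\theta}\int_{-1}^1g(w)\,u'(\tau hw)\,dw .
\]
The $k$th Taylor coefficient of $u'$ is at most $9\cdot8^k$ in modulus. The terms with $k<r$ integrate to zero, and the remaining ones sum to at most $18(8h\tan\delta)^r$.
\end{proof}

Let $U_n$ be the Chebyshev polynomial of the second kind and let $g_n=\sgn U_n$ on $(-1,1)$. Then $Z(g_n)=n$, and it is classical that $g_n$ is orthogonal to the polynomials of degree less than $n$. Indeed, with $w=\cos\vartheta$ this says that $\sgn\sin(n+1)\vartheta$ is orthogonal to $\sin k\vartheta$ for $1\le k\le n$.

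These functions show that Theorem \ref{thm-main} is sharp. For all $n\ge0$, $\delta\le\pi/4$ and $h\le1/16$, the image $f=E_hg_n$ satisfies its hypothesis, and
\begin{equation}\label{eq-sharp}
\|f\|_{L^\infty}=1,\qquad\|f\|_{L^1}^{n+1}=(h/3)^{n+1}\ge C^{-n-1}\delta^{-n}\|Rf\|_\delta .
\end{equation}
So only the value of $C$ in \eqref{eq-hol} can be improved in this range. Next fix any $\delta$ and let $h\to0$. The functions $h^{-n-1}E_hg_n$ have bounded data. By Taylor's formula and $\int g_nU_n>0$, they converge as distributions to a nonzero multiple of $\rho_+^{n+1}(x_1)\,\delta_0^{(n)}(x_2)$, where $\delta_0$ is the Dirac mass. This limit is not in $H^{-n-1/2}$. Hence \eqref{eq-sob} fails for $s\le n+\frac12$, whatever the constant.

To obtain lower bounds for other data sets, we show that sign changes can always be converted into vanishing moments.

\begin{lemma}\label{lem-rep}
Let $g\in L^\infty(-S,S)$ be nonzero and let $Z(g)\ge r$. There is an increasing bi-Lipschitz map $\psi:\R\to\R$ with $\psi(\pm1)=\pm S$ such that $g\circ\psi$ is orthogonal to the polynomials of degree less than $r$.
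\end{lemma}

\begin{proof}
We may assume $r\ge1$. Choose Lebesgue points $s_0<\dots<s_r$ in $(-S,S)$ with values $c_0,\dots,c_r$ of alternating sign. Let $\Delta=\{-1<w_1<\dots<w_r<1\}$, and put $w_0=-1$, $w_{r+1}=1$. On $\overline\Delta$ define
\[
G_w=\sum_{j=0}^rc_j1_{(w_j,w_{j+1})},\qquad
\Phi_c(w)=\Big(\int G_w(t)\,t^k\,dt\Big)_{0\le k<r}.
\]
For $w\in\partial\Delta$ we have $G_w\ne0$ and $Z(G_w)<r$, so $\Phi_c(w)\neq0$ by \eqref{eq-b} with $b=0$. Thus the Brouwer degree $\deg(\Phi_c,\Delta,0)$ depends only on the signs of the $c_j$. The Jacobian
\[
\det D\Phi_c=\prod_{j=1}^r(c_{j-1}-c_j)\prod_{1\le i<j\le r}(w_j-w_i)
\]
is nonzero and of constant sign in $\Delta$. When all $|c_j|=1$, the zeros of $U_r$ give a zero of $\Phi_c$. The degree is therefore nonzero, and our $\Phi_c$ has a nondegenerate zero $w^*\in\Delta$.

For $w$ near $w^*$ and small $\eps>0$, let $\psi_w$ have slope one outside $[-1,1]$ and interpolate linearly between the values
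\[
\psi_w(\pm1)=\pm S,\qquad\psi_w(w_j+\eps)=s_j-\eps,\qquad\psi_w(w_{j+1}-\eps)=s_j+\eps,
\]
where $0\le j\le r$. The map $w\mapsto g\circ\psi_w$ is continuous into $L^1$. Since $g$ is bounded and the $s_j$ are Lebesgue points, $g\circ\psi_w\to G_w$ in $L^1$ as $\eps\to0$, uniformly in $w$. A nondegenerate zero persists under uniformly small continuous perturbations. So for small $\eps$ the first $r$ moments of $g\circ\psi_w$ vanish for some $w$.
\end{proof}

A \emph{profile class} is a set $\PP$ of compactly supported measurable functions $\R\to[-1,1]$, with $0\in\PP\ne\{0\}$, that is invariant under all increasing bi-Lipschitz changes of variable. Such a class may prescribe which materials a ray meets, in which order and how often, but not the thickness of the layers. Put
\[
n(\PP)=\sup_{g,g'\in\PP}Z(g-g').
\]
Let $\D_\PP$ consist of the images in $L^\infty(\B)$ whose profiles lie in $\PP$ on almost every measured line. The best possible error on this data set is
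\[
e(\eps,\delta)=\inf_{\N}\ \sup\big\{\|\N(G)-f\|_{L^1}:\ f\in\D_\PP,\ \|G-Rf\|_\delta\le\eps\big\},
\]
where $\N$ ranges over all maps from data to $L^1(\B)$.

\begin{theorem}\label{thm-opt}
Let $\PP$ be a profile class, $n=n(\PP)$, and $0<\delta\le\delta_*<\pi/2$. If $n<\infty$, then for all $\eps>0$,
\[
c\min\{1,(\eps\delta^{-n})^{\frac1{n+1}}\}\le e(\eps,\delta)\le C\min\{1,(\eps\delta^{-n})^{\frac1{n+1}}\},
\]
where $c>0$ depends only on $\PP$ and $\delta_*$. The upper bound is achieved by every method that returns an element of $\D_\PP$ fitting the data within $\eps$. If $n=\infty$, then $\eps^{-\alpha}e(\eps,\delta)\to\infty$ as $\eps\to0$ for every $\alpha>0$.
\end{theorem}

\begin{proof}
If $f,f'\in\D_\PP$ both fit $G$ within $\eps$, then $|f-f'|\le2$ and $\|R(f-f')\|_\delta\le2\eps$. The upper bound follows from \eqref{eq-hol} and $\|f-f'\|_{L^1}\le2\pi$.

Let $r\le n$ be finite, and choose distinct $g,g'\in\PP$ with $Z(g-g')\ge r$. Apply Lemma \ref{lem-rep} to $g-g'$, with $(-S,S)$ containing both supports. By invariance, we may assume that $g,g'\in L^\infty(-1,1)$ and that $g-g'$ is orthogonal to the polynomials of degree less than $r$. For $h\le1$ with $h\tan\delta_*\le1/16$, Lemma \ref{lem-lens} shows that $f=E_hg$ and $f'=E_hg'$ belong to $\D_\PP$, and
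\[
\|f-f'\|_{L^1}=c_1h,\qquad\|R(f-f')\|_\delta\le c_2h^{r+1}\delta^r .
\]
The constants $c_1,c_2>0$ do not depend on $h$ or $\delta$. Take $h$ to be a small multiple of $\min\{1,(\eps\delta^{-r})^{1/(r+1)}\}$. Then $G=Rf$ is admissible for both images, so every method has error at least $c_1h/2$ on one of them. We take $r=n$ if $n$ is finite, and $r>1/\alpha$ otherwise.
\end{proof}

\section{The other incomplete data problems}\label{sec-geo}

In this section $\B$ is the unit ball of $\R^d$, $d\ge2$. We fix $n$ and $s>n+\frac12$, and take $b=0$. Constants may depend on $n$, $s$ and the geometry. For a data norm $\|f\|_{\rm data}$, the estimates in question are
\begin{equation}\label{eq-gen}
\|f\|_{H^{-s}(\R^d)}\le C\|f\|_{\rm data},\qquad
\|f\|_{L^1}^{n+1}\le C\|f\|_{L^\infty}^n\|f\|_{\rm data},
\end{equation}
the second one for bounded $f$.

We first show that uniqueness implies stability for any open set of lines. Parametrize lines by $\ell=(z,\nu)$ with $\nu\in\mathbb S^{d-1}$ and $z\perp\nu$. Put $f_\ell(t)=f(z+t\nu)$, $Rf(\ell)=\int f_\ell$ and $d\ell=dz\,d\nu$.

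\begin{theorem}\label{thm-open}
Let $\U$ be an open set of lines and let $K\subset\B$ be compact. Assume that no nonzero distribution $u$ supported in $K$ has $Ru=0$ on $\U$. Then \eqref{eq-gen} holds with $\|f\|_{\rm data}=\|Rf\|_{L^2(\U)}$ for all $f\in L^2(K)$ such that $Z(f_\ell)\le n$ for almost every $\ell\in\U$.
\end{theorem}

\begin{proof}
Let $\ell(x,\nu)$ be the line through $x$ with direction $\nu$. The assumption, applied to point masses, shows that every point of $K$ lies on a line of $\U$. So there is $0\le\alpha\in C_c^\infty(\U)$ with $A(x)=\int\alpha(\ell(x,\nu))\,d\nu>0$ on $K$. By Fubini's theorem,
\begin{equation}\label{eq-fub}
\int FA\,dx=\int\alpha\,RF\,d\ell .
\end{equation}
Put $M=\|\alpha\,\mu(f_\ell)\|_{L^2(d\ell)}$. We claim that
\begin{equation}\label{eq-two}
\|f\|_{H^{-s}}\le CM,\qquad M\le C\|f\|_{\rm data}+C\|f\|_{H^{-s-1}} .
\end{equation}

Choose $a\in C_c^\infty(\R^d)$ with $aA=1$ on $K$. For a test function $\phi$, use \eqref{eq-fub} with $F=fa\phi$, then \eqref{eq-a} and the Sobolev embedding on each line. This gives
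\[
\Big|\int f\phi\,dx\Big|\le CM\Big(\int\|(a\phi)_\ell\|_{H^s(\R)}^2\,d\ell\Big)^{1/2}\le CM\|\phi\|_{H^s(\R^d)},
\]
which is the first inequality.

For real $w\in C_c^\infty(\R^d\times\mathbb S^{d-1})$, let $R_wf(\ell)=\int w(z+t\nu,\nu)f_\ell(t)\,dt$. We use the standard fact (see \cite{FSU}) that $N_w=R_w^*R_w$ is a pseudodifferential operator of order $-1$. The Fourier slice theorem gives its amplitude as
\[
\frac{2\pi}{|\xi|}\int_{\mathbb S^{d-1}\cap\xi^\perp}w(x,\nu)w(y,\nu)\,d\nu .
\]
In particular $R_w:H^{-1/2}\to L^2$ and $R_w^*:L^2\to H^{1/2}$ are bounded. Take
\[
w_k=\chi(x)\,\alpha(\ell(x,\nu))\,(x\cdot\nu)^k,\qquad w=\tilde\chi(x)\,\tilde\alpha(\ell(x,\nu)).
\]
Here $\chi,\tilde\chi\in C_c^\infty(\B)$ and $\tilde\alpha\in C_c^\infty(\U)$ equal one near $K$, $\supp\chi$ and $\supp\alpha$, respectively. Each $N_{w_k}$ is smoothing off the closed conic set
\[
\Gamma=\{(x,\xi):\ (x,\nu)\in\supp w_0\text{ for some }\nu\perp\xi\},
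\]
and $N_w$ is elliptic on $\Gamma$. Let $Q$ be an operator of order zero with compactly supported kernel, microlocally equal to the identity near $\Gamma$ and microsupported where $N_w$ is elliptic. Then $N_{w_k}-Q^*N_{w_k}Q$ is smoothing. By the microlocal elliptic estimate,
\[
\|R_{w_k}f\|_{L^2}\le C\|Qf\|_{H^{-1/2}}+C\|f\|_{H^{-s-1}}
\le C\|N_wf\|_{H^{1/2}}+C\|f\|_{H^{-s-1}} .
\]
Since $R_{w_k}f=\alpha\mu_k(f_\ell)$ and $N_wf=R_w^*(\tilde\alpha Rf)$, this proves \eqref{eq-two}.

Suppose that the first estimate in \eqref{eq-gen} fails. Then there are admissible $f_j$ with $\|f_j\|_{H^{-s}}=1$ and $\|f_j\|_{\rm data}\to0$. A subsequence converges in $H^{-s-1}$ to some $u$ supported in $K$ with $Ru=0$ on $\U$. Hence $u=0$, which contradicts \eqref{eq-two}.

The first estimate and \eqref{eq-two} now give $M\le C\|f\|_{\rm data}$. By \eqref{eq-fub} with $F=|f|$, H\"older's inequality and \eqref{eq-b},
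\[
\|f\|_{L^1}^{n+1}\le C\int\alpha\,\|f_\ell\|_{L^1}^{n+1}d\ell\le C\|f\|_{L^\infty}^nM .\qedhere
\]
\end{proof}

The uniqueness assumption holds for the exterior problem, where $\U$ consists of the lines missing a closed ball disjoint from $K$. It also holds for the lines meeting an arbitrarily small open ball outside $\overline\B$. Both facts follow from \cite[Section II.3]{Nat} by mollification.

For $d\ge3$, the lines with directions on a curve do not form an open set, and a different argument is needed. Let $\gamma:[0,1]\to\R^{d-1}$ and put
\[
P_kf(z,\sigma)=\int f(z+t\gamma(\sigma),t)\,t^k\,dt,\qquad (z,\sigma)\in\R^{d-1}\times[0,1].
\]
A circle $\gamma$ gives conical tilt tomography, and also the light ray transform in $1+2$ dimensions.

\begin{theorem}\label{thm-arc}
Let $\gamma$ be real analytic on $[0,1]$ and nonconstant. Then \eqref{eq-gen} holds with $\|f\|_{\rm data}=\|P_0f\|_{L^2}$ for all $f\in L^2(\B)$ that change sign at most $n$ times on the line $t\mapsto(z+t\gamma(\sigma),t)$ for almost every $(z,\sigma)$.
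\end{theorem}

\begin{proof}
Let $V$ be the finite dimensional space of functions on $[0,1]$ that are complex polynomials of degree at most $n$ in the components of $\gamma$. For all $u\in V$ and all intervals $J\subset[0,1]$,
\begin{equation}\label{eq-V}
\sup_J|u|^2\le\frac C{|J|}\int_J|u|^2 .
\end{equation}
Indeed, analyticity and compactness give $N$ such that $\sum_{k\le N}|u^{(k)}(\sigma)|$ is a norm on $V$, uniformly in $\sigma$. The Taylor polynomial $T$ of degree $N$ at a point of $J$ then satisfies $\sup_J|u-T|\le C|J|\sup_J|T|$. For short $J$, \eqref{eq-V} follows from the same inequality for polynomials. For long $J$, use a subinterval of fixed small length containing a maximum point.

Put $M=\sum_{k\le n}\|P_kf\|_{L^2}<\infty$. By \eqref{eq-a} with $\phi=t^l$, we have $\|P_lf\|_{L^2}\le C3^lM$ for all $l$. For $\xi\in\R^{d-1}$ let $G(\eta)=\hat f(\xi,\eta)$ and $\varphi(\sigma)=-\xi\cdot\gamma(\sigma)$. The function $G$ is entire, and the Fourier transform of $P_lf$ in $z$ is $i^lG^{(l)}(\varphi(\sigma))$. Therefore
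\[
S(\xi,\sigma)=\sum_{l>n}\frac{|G^{(l)}(\varphi(\sigma))|}{l!}\qquad\text{satisfies}\qquad\|S\|_{L^2}\le CM .
\]

Choose a nonzero chord $e=\gamma(\sigma_1)-\gamma(\sigma_2)$ and let $0<\eps\le\min\{|e|,\frac12\}$. If $|\xi\cdot e|\ge|e|$, we can split $[0,1]$ into intervals $J$ with $\eps\le|\varphi(J)|\le2\eps$. For $\sigma\in J$, let $Q$ be the Taylor polynomial of degree $n$ of $G$ at $\varphi(\sigma)$. Then $Q\circ\varphi\in V$, and $|G-Q|\le(2\eps)^{n+1}S(\xi,\sigma)$ on $\varphi(J)$. Markov's inequality for derivatives of polynomials and \eqref{eq-V} give
\[
\eps^n\sum_{k\le n}|G^{(k)}(\varphi(\sigma))|\le C\Big(\frac1{|J|}\int_J|G\circ\varphi|^2\Big)^{1/2}+C\eps^{n+1}S(\xi,\sigma).
\]
Take the $L^2$ norm over $\sigma\in[0,1]$ and $|\xi\cdot e|\ge|e|$. The functions $P_kf(\cdot,\sigma)$ are supported in a fixed ball, so these frequencies control their norms, by \eqref{eq-unc} rescaled in the direction $e$. We obtain
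\[
M\le C\eps^{-n}\|P_0f\|_{L^2}+C\eps M
\]
with $C$ independent of $\eps$. For small $\eps$ this gives $M\le C\|P_0f\|_{L^2}$.

The shears $(z,t)\mapsto(z+t\gamma(\sigma),t)$ preserve volume and change the $H^{-s}$ norm by a bounded factor. The proof of Theorem \ref{thm-main}, carried out in these coordinates, now gives \eqref{eq-gen}.
\end{proof}

\section{The learning problem}\label{sec-learn}

\subsection{Data sets}
We return to the plane. A set $\D$ of bounded Borel images on $\B$ has \emph{index at most $n$} if $Z(g-g')\le n$ whenever $g$ and $g'$ are translates of profiles of its members on measured lines. Theorem \ref{thm-main} then applies to the difference of any two members. We give four examples.

\begin{enumerate}
\item Binary images that meet each measured line in at most $k$ intervals have index at most $2k-1$. Indeed, in an alternating sequence for $1_E-1_F$, the positive points lie in distinct intervals of $E$ and the negative points in distinct intervals of $F$. Interlacing intervals attain the bound. By Theorem \ref{thm-opt}, the optimal H\"older exponent in $L^1$ is $1/(2k)$.

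\item Consider the sums $\sum_{j=1}^mc_j1_{A_j}$ with $A_j\subset\B$ convex and $|c_j|\le1$. A difference of profiles is a step function with at most $4m$ jumps, so the index is at most $4m-2$. The even function $\frac12g_{4m-2}$ is a combination of the indicators of $2m$ symmetric intervals, with coefficients in $[-1,1]$. The map $E_h$ turns these intervals into convex lenses, so $\frac12E_hg_{4m-2}$ is a difference of two such sums. By Lemma \ref{lem-lens}, the optimal exponent is exactly $1/(4m-1)$.

\item Sums of $m$ ellipses with affine intensities model the data set of \cite{BGR,WZ}. A difference of profiles is affine on each of at most $4m-1$ intervals and zero elsewhere, so the index is at most $8m-3$. The estimates are uniform over all sizes, eccentricities and overlaps.

\item Let $\D$ consist of the restrictions to $\B$ of the functions computed by a network of fixed architecture, with arbitrary weights. For ReLU networks with $L$ hidden layers of width $W$, a profile has at most $(W+1)^L$ affine pieces in $\B$, and the index is at most $4(W+1)^L+1$. More generally, every family definable in an o-minimal structure has finite index, since the sets $\{t:g(t)>g'(t)\}$ have a uniformly bounded number of components \cite{Dri}. By \cite{Wil}, this includes sigmoid, tanh and softplus networks, and mixtures of $m$ Gaussians.
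\end{enumerate}

\subsection{The neural network}
Up to normalization, the filtered backprojection of the data is $L_\delta f=1_{\K_\delta}(D)f$. Wang and Zhong \cite{WZ} observed that a convolution of $L_\delta f$ contains no frequencies outside $\K_\delta$, and they studied a shallow nonlinear network as a remedy. We show that one convolution layer and a pointwise nonlinearity are enough. A related architecture was used numerically in \cite{Zha}.

With $b=\delta/2$, $\lambda=n+1$, and $\kappa$, $T_k$ as in Section \ref{sec-stab}, define
\[
K_k(\xi)=\kappa(\xi_1)\hat T_k(-\xi_2),\qquad K=(K_0,\dots,K_n).
\]
These filters depend only on $n$ and $\delta$. By \eqref{eq-T}, they are supported in $\Sigma_0\subset\K_\delta$ and bounded by $(C/\delta)^{n+1}$. For $\Psi:\R^{n+1}\to\R$, consider the network
\[
\N_\Psi F(x)=\Psi\big(K(D)F(x)\big),\qquad x\in\B .
\]
Let $\phi_h$ be the centered Gaussian density of variance $h^2$, and let $f^h(x)=\int f(x_1,x_2+t)\phi_h(t)\,dt$ be the image at vertical resolution $h$.

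\begin{theorem}\label{thm-net}
Let $\D$ have index at most $n$ and let $0<h\le1$.
\begin{enumerate}
\item There are a function $\Psi_h$ with Lipschitz constant at most $\Lambda_h=(C/h)^{n+1}$ and a Borel function $\Psi_0$ such that, for all $f\in\D$,
\[
\N_{\Psi_h}L_\delta f=f^h,\qquad\N_{\Psi_0}L_\delta f=f\qquad\text{a.e.\ in }\B .
\]
The map $\N_{\Psi_h}:L^2(\R^2)\to L^2(\B)$ has Lipschitz constant at most $(C/(\delta h))^{n+1}$.
\item Let $f,f_1,\dots,f_J$ be independent samples from any distribution on $\{f\in\D:|f|\le1\}$. Let $\Psi$ be a $\Lambda$-Lipschitz function, $\Lambda\ge\Lambda_h$, chosen measurably from $f_1,\dots,f_J$ so that $|\N_\Psi L_\delta f_j-f_j^h|\le\eps$ a.e.\ in $\B$ for all $j$. Then
\[
\mathbb E\,\|\N_\Psi L_\delta f-f^h\|_{L^1(\B)}\le\pi\eps+C_n\Lambda J^{-1/(n+2)},
\]
where $C_n$ depends only on $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $x\in\B$ put $g_x(t)=f(x_1,x_2+t)$, which vanishes outside $(-2,2)$. The support of $K$ and Lemma \ref{lem-unc} give
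\begin{equation}\label{eq-feat}
K(D)L_\delta f(x)=K(D)f(x)=\mu(g_x)\qquad\text{a.e.\ in }\B .
\end{equation}
Apply \eqref{eq-a} with $\phi=\phi_h$ to the difference of any two such profiles. It shows that $\mu(g_x)\mapsto\int g_x\phi_h$ is a well defined $\Lambda_h$-Lipschitz function on a subset of $\R^{n+1}$. Let $\Psi_h$ be an extension with the same Lipschitz constant. Since $f^h\to f$ a.e., we can take $\Psi_0=\limsup_j\Psi_{1/j}$ where this is finite, and zero elsewhere. The bound on $K$ gives the last assertion of (1).

For (2), fix $x$ and let $Y,Y_1,\dots,Y_J$ be the vectors \eqref{eq-feat} of $f,f_1,\dots,f_J$. They are independent and identically distributed in a cube whose size depends only on $n$, and
\[
|\Psi(Y)-\Psi_h(Y)|\le\eps+2\Lambda\min_j|Y-Y_j| .
\]
Divide the cube into $N^{n+1}$ equal cubes, with probabilities $p_i$. The probability that the cube containing $Y$ contains no $Y_j$ is $\sum_ip_i(1-p_i)^J\le N^{n+1}/J$. Hence $\mathbb E\min_j|Y-Y_j|\le C_n(N^{-1}+N^{n+1}/J)$. Take $N=\lceil J^{1/(n+2)}\rceil$ and integrate over $x\in\B$.
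\end{proof}

\subsection{Further discussion}
The rate in Theorem \ref{thm-net} is polynomial even when the data set is infinite dimensional. The reason is that, by \eqref{eq-feat}, the network only has to learn profiles. For the same reason it can succeed outside its training distribution. Define the features at every point by \eqref{eq-feat}. Every vertical section of a compact convex subset of $\B$ is also a section of an ellipse in $\B$. So any network $\N_\Psi$ that reproduces $f^h$ on all sums of $m$ ellipses does so on all sums of $m$ convex bodies.

This is consistent with the experiments of \cite{WZ}, where a network trained on ellipses reconstructed squares. The failures on test images reported there were thin ellipses with mostly invisible boundary, which resemble the extremal lenses of Section \ref{sec-opt}. We do not prove that a U-Net trained by gradient descent finds the filters $K$. Our constants also grow exponentially with $n$, and \eqref{eq-sharp} shows that this is unavoidable in the worst case.

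\section{Conclusion}
A bound on the sign changes along the rays makes limited angle tomography stable for the whole image and for every aperture. For data sets defined by a profile class, this bound is necessary and sufficient for a H\"older rate, and it determines the optimal error as a function of the noise and the aperture. The same condition gives stability for every open set of lines with uniqueness and for every analytic arc of directions. It also reduces the learning of the inverse to the learning of one function of $n+1$ variables.

\end{document}
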